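# Exact Real-Time Robust Filtering for Singular State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter absorbs a measurement at a cost that depends neither on the length of the record nor on the conditioning of the model. Robust losses destroy this recursion, since a new measurement can push any past residual across a threshold. Sliding windows help when the model forgets its past, but singular models, with their constant biases and deterministic integrals, need not forget.

We show that, for fixed state dimension, the *exact* full-information estimate can be maintained in *polylogarithmically many* arithmetic operations per measurement, amortized and in expectation. This holds for every linear model and all data of bounded noise level, when the losses are smooth, strongly convex and piecewise quadratic, with slightly randomized breakpoints. Stability, observability and conditioning play no role. It also holds for the unmodified Huber filter, for models with polynomial growth under contaminated Gaussian noise. Without any randomness, nearly linear time per measurement is needed in dimension seven, unless the strong exponential time hypothesis fails. The main tool is a bound on the sensitivity of the smoother that is uniform over reweightings and requires no decay.

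## 1. Introduction

Tracking and navigation systems recover latent states from noisy observations through the model

$$
x_k=G_kx_{k-1}+Q_k^{1/2}u_k,\qquad y_k=H_kx_k+R_k^{1/2}u'_k,\qquad k=1,\dots,N. \tag{1}
$$

Here $x_0$ is known, $x_k,u_k\in\mathbb R^n$, $y_k,u_k'\in\mathbb R^m$, and $N\ge4$. Known inputs can be removed by subtracting their response. Put $d=n+m$ and $M=dN$, and stack the normalized errors $u_k,u_k'$ into $z\in\mathbb R^M$. Jonker, Aravkin, Burke, Pillonetto and Webster [13] formulate robust smoothing as

$$
\min_{z,x}\ \rho(z)=\sum_{i=1}^M\rho_i(z_i)\quad\text{subject to (1)}. \tag{2}
$$

We consider convex, continuously differentiable, piecewise linear-quadratic (PLQ) losses with at most $L\ge1$ breakpoints. They are normalized so that $\rho_i(0)=\rho_i'(0)=0$ and the curvature $\rho_i''$ is at most 1. The basic example is

$$
\rho_{\kappa,w}(\zeta)=\tfrac12\zeta^2-\tfrac{1-w}{2}\,(|\zeta|-\kappa)_+^2 . \tag{3}
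$$

For $w=0$ this is the Huber loss. For $w=1/K$ it is strongly convex, and its derivative is at most twice that of the Huber loss for residuals up to $K\kappa$.

**Real-Time Estimation.** Let $\hat x_{j|k}$ be the estimate of $x_j$ given by (2) with data $y_1,\dots,y_k$. A vehicle needs $\hat x_{k|k}$ as soon as $y_k$ arrives. For quadratic losses, the Kalman filter produces all $N$ estimates in $O(Nd^3)$ operations. For robust losses, solving (2) again at every step costs at least order $N^2$, however good the solver. The method of [13] was designed to be insensitive to conditioning, and a real-time version is left there as future work.

**Singular Covariances.** Any of the matrices $Q_k,R_k$ may be singular. The navigation model of [13], for example, carries a constant accelerometer bias. Each new measurement changes the estimated bias, and with it every past acceleration residual. The old data must be reclassified continually, and no window can be discarded.

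**Contribution.** We show that robust filtering nevertheless costs only a polylogarithmic factor more than Kalman filtering, for fixed $n$.

1. For every model and all data of bounded noise level, smooth strongly convex losses move the smoothed residuals by a total of $N(\log N)^{n+2}$ in the 1-norm, up to constants, over the whole run (Theorem 3.1 and Corollary 3.2).
2. If the breakpoints of such PLQ losses are drawn from intervals of width $\sigma$, all exact estimates $\hat x_{k|k}$ can be computed online in $N(\log N)^{O(n)}/\sigma$ expected operations (Theorem 4.2). The bound does not involve $G_k,H_k,Q_k$ or $R_k$.
3. The standard Huber filter, with a fixed threshold, has polylogarithmic amortized cost for a class that includes the DC motor and navigation models of [13] (Theorem 5.1).
4. With fixed thresholds and worst-case input, time $N^{2-c}$ is impossible under the strong exponential time hypothesis (Theorem 6.1).

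As is usual for the Kalman filter, the upper bounds count arithmetic operations and comparisons on real numbers.

Section 2 reviews earlier approaches. Section 3 develops the sensitivity bound, and Section 4 the algorithm. Section 5 treats the Huber filter, and Section 6 gives the lower bound. Longer proofs are in the Appendix.

## 2. Related Work

**Batch solvers.** Interior point methods [2] and Douglas–Rachford splitting [13] take time linear in $N$ per iteration. Nearly linear total time is known for convex programs of small treewidth [9]. These bounds apply to one horizon, while filtering asks for $N$ horizons.

**Windows.** Moving horizon estimation [16] replaces the past by an approximate arrival cost. Hamam and Romberg [12] prove that a finite buffer gives an exponentially small error when the stage costs are smooth and strongly convex *in the states*. Exponential decay of sensitivity also holds under uniform second-order and constraint regularity conditions [18]. A constant bias already rules out such decay. Our curvature assumptions concern only the scalar losses.

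**Exact updates.** For a scalar state, dynamic programming can manipulate the value function directly, as in total variation denoising [15]. In higher dimensions, homotopy methods follow the piecewise linear path from the old solution to the new one [3, 10]. Applied to (2), they scan the whole record to find each breakpoint. We follow the same path, but bound its length and avoid the scan. We know of no earlier sublinear bound per measurement for exact robust filtering in a general model (1).

**Tools.** Combining Gaussian summaries in a tree is standard in parallel smoothing [17]. Repairing only expired certificates is the principle of kinetic data structures [5], and lazy updates on an elimination tree appear in [9]. We approximate a maximum by a power sum, in the spirit of [4]. Converting path length to a pivot count by random perturbation comes from smoothed analysis [14, 19]. The proof of Theorem 3.1 uses realization theory [8] and the exponential weights of Combes and Thomas [7]. The theorem resembles Wiener's lemma for matrices [20], with a rank condition in place of off-diagonal decay.

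## 3. Sensitivity of the Singular Kalman Smoother

After the states are eliminated, each scalar measurement is an affine equation in $z$. We assume that these equations are consistent. Take them in time order, drop those implied by earlier ones, and apply Gram–Schmidt. This gives

$$
\langle a_t,z\rangle=\eta_t,\qquad t=1,\dots,T,\quad T\le M,
$$

with orthonormal $a_t$. The $\eta_t$ are the normalized innovations of the classic Kalman filter. Define

$$
V_t=\{a_1,\dots,a_t\}^\perp,\qquad
Z_t(p)=\{z:\ \langle a_j,z\rangle=\eta_j\ (j<t),\ \ \langle a_t,z\rangle=\eta_t-p\}.
$$

Let $z^t(p)$ minimize $\rho$ on $Z_t(p)$; it is unique in all cases we consider. Put $z^t=z^t(0)$ and $z^0=0$. Coordinates of steps that have not yet been reached equal zero. With the *robust innovation*

$$
\nu_t=\eta_t-\langle a_t,z^{t-1}\rangle ,
$$

we have $z^t(\nu_t)=z^{t-1}$. Absorbing measurement $t$ therefore means moving $p$ from $\nu_t$ to $0$.

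**Reweighted Gains.** Let $K\ge1$. A diagonal matrix $W$ with entries in $[0,1]$ is *$K$-admissible for $t$* if

$$
v^TWv\ge\|v\|^2/K\qquad\text{for all }v\in V_t .
$$

Its *gain* $g(t,W)$ is the unique vector with

$$
g\in a_t+V_t,\qquad Wg\perp V_t. \tag{4}
$$

Testing (4) against $g-a_t$ gives $\|g\|\le 2K$.

Fix a piece of each loss, with curvatures $W$ positive definite on $V_t$. The optimality conditions for $z^t(p)$ are then linear, and their solution stays in the chosen pieces on a closed interval of $p$. Hence $z^t(p)$ is continuous and piecewise affine, with derivative $\dot z=-g(t,W)$.

The weights depend on the data and change from one measurement to the next. The following bound covers all of them at once.

**Theorem 3.1 (Envelope of the gains).** *For every model (1) and every $K\ge1$ there is a nonnegative $M\times T$ matrix $B$ such that $|g_i(t,W)|\le B_{it}$ for all $i$, all $t$, and all $W$ that are $K$-admissible for $t$. Its spectral norm satisfies*

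$$
\|B\|\le\Theta:=d\,\big(CK^4n\log(nN)\big)^{n+2},
$$

*where $C$ is an absolute constant.*

See Appendix A for the proof. A single gain can have 1-norm of order $\sqrt N$. The theorem gives $\sum_{i,t}B_{it}\le\Theta M$, so this is rare, even if an adversary chooses new weights for every $t$.

**Corollary 3.2 (Total movement).** *Suppose all curvatures lie in $[1/K,1]$, and the data are consistent with an error vector $\xi$ satisfying $\|\xi\|^2\le s^2M$. Then*

$$
\sum_t\nu_t^2\le Ks^2M,\qquad \sum_t\|z^t-z^{t-1}\|_1\le\sqrt K\,s\,\Theta M. \tag{5}
$$

*Proof.* The point $z^t$ is feasible for the problem solved by $z^{t-1}$. Strong convexity gives
$$\nu_t^2\le\|z^t-z^{t-1}\|^2\le2K\big(\rho(z^t)-\rho(z^{t-1})\big).$$
Sum over $t$ and use $\rho(z^T)\le\rho(\xi)\le\|\xi\|^2/2$. For the second bound, $|z_i^t-z_i^{t-1}|\le B_{it}|\nu_t|$, and $\sum_{i,t}B_{it}|\nu_t|\le\Theta\sqrt M\|\nu\|$. ∎

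## 4. Lazy Homotopy for Singular Kalman Filtering

We now follow the path $z^t(p)$ while touching only those coordinates that have moved appreciably relative to their distance from a breakpoint. Throughout, the curvature matrix of any pieces containing $z^t(p)$ is assumed positive definite on $V_t$. This holds in both of our applications.

Fix $\varepsilon\in(0,1)$. Let $\mathrm{gap}_i(\zeta)$ be the distance from $\zeta$ to the nearest breakpoint of $\rho_i$, clipped to $[\varepsilon,1]$. Each coordinate of a step that has been reached carries:

- a *current piece*, with quadratic $q_i$;
- an *anchor* $c_i$;
- a *radius* $r_i=\mathrm{gap}_i(c_i)$.

Initially $c_i=0$ and the current piece contains 0. The coordinate is *watched* if $r_i=\varepsilon$.

**Tree of Summaries.** Arrange the time steps as the leaves of a balanced binary tree. A leaf not yet reached acts as $x_k=x_{k-1}$. For a node covering steps $j+1,\dots,k$, put $\beta=(x_j,x_k,p,1)$.

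Consider minimizing the sum of the node's $q_i$, subject to its dynamics, its measurement equations imposed so far, and the boundary values $\beta$. The difference of two feasible error vectors, extended by zero, lies in $V_t$. The minimizer $z_i(\beta)$ is therefore unique, and is linear in the feasible vector $\beta$. The node stores:

- linear equations describing the feasible $\beta$;
- the optimal value, as a quadratic form in $\beta$;
- linear maps from $\beta$ to the boundary vectors of its children, or to its coordinates if it is a leaf;
- the polynomial $\Psi(\beta)=\sum_i\big((z_i(\beta)-c_i)/r_i\big)^{\ell}$, summed over its coordinates.

Here $\ell$ is the least even integer with $2^\ell\ge2M$. The polynomial is made homogeneous using the last entry of $\beta$, and linear maps are extended arbitrarily to infeasible $\beta$.

The first three items are computed from the children by Gaussian elimination. The polynomial has at most $(\ell+1)^{2n+2}$ coefficients and is obtained by linear substitution and addition. At the root we fix $x_0$ and minimize over the final state, which makes $\beta$ an affine function of $p$.

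Changing a leaf, or reading one state, coordinate or derivative, visits one path of the tree. Each such *tree operation* costs $d^{O(1)}(\log M)^{O(n)}$.

The operation **Find** descends from the root into the child with the larger value of $\Psi$, and returns the coordinate with the largest term at the leaf. This term is at least $1/(2M)$ of the total. Hence Find applied to $\beta$ maximizes $|z_i-c_i|/r_i$ within a factor 2. Applied to $d\beta/dp$, it maximizes $|\dot z_i|/r_i$ within a factor 2.

> **Algorithm 1. Lazy homotopy for one scalar measurement**
>
> 1. Impose the new equation with parameter $p$, and set $p=\nu_t$.
> 2. While $p\ne0$:
>    - *Refresh.* While $i=\mathrm{Find}(\beta)$ has $|z_i-c_i|>r_i/8$, set $c_i\leftarrow z_i$ and $r_i\leftarrow\mathrm{gap}_i(z_i)$.
>    - If two coordinates are watched, stop and report failure.
>    - *Move.* Let $i=\mathrm{Find}(d\beta/dp)$. Move $p$ toward 0 by $r_i/(8|\dot z_i|)$. Stop early if $p$ reaches 0 or the watched coordinate is about to leave its piece.
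>    - *Switch.* In the latter case, give that coordinate the adjacent piece.
> 3. Fix the new equation at $p=0$.

The steps are invariant under rescaling of $p$. An implementation therefore uses the raw measurement residual and never forms $a_t$. A redundant measurement has residual zero and skips the loop. Once the measurements of step $k$ are absorbed, any $\hat x_{j|k}$ can be read in one tree operation.

**Lemma 4.1.** *Until it reports failure, Algorithm 1 follows $z^t(p)$ exactly. It fails only at a point where two coordinates are within $2\varepsilon$ of breakpoints. The whole run uses $O(L(M+\mathcal L))$ tree operations, where*

$$
\mathcal L=\sum_{t,i}\int_{|p|\le|\nu_t|}\frac{|\dot z^t_i(p)|}{\mathrm{gap}_i(z^t_i(p))}\,dp .
$$

*Proof.* After the refresh loop, $|z_i-c_i|\le r_i/4$ for all $i$. A move changes each $z_i$ by at most $r_i/4$. So $|z_i-c_i|\le r_i/2$ at all times. An unwatched coordinate thus never reaches a breakpoint, and a watched one is within $2\varepsilon$ of one. While all coordinates lie in their current pieces, $\sum q_i$ and $\rho$ have the same gradient at the stored point, which is therefore $z^t(p)$.

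A switch replaces $W$ by $W'=W+\theta e_ie_i^T$ for some scalar $\theta$. Let $S$ be the inverse of the compression of $W$ to $V_t$, extended by zero. By (4), the gains satisfy $g'-g=-\theta g_i'Se_i$, so
$$g_i=(1+\theta S_{ii})\,g'_i.$$
The factor is positive because $W'$ is positive definite on $V_t$. The coordinate therefore keeps its direction and enters the new piece. In particular, at most $L$ switches occur within one measurement without an intervening refresh.

Since $\mathrm{gap}_i$ is 1-Lipschitz, $\mathrm{gap}_i(z_i)\le3r_i/2$ at all times. Before each refresh of $i$, and during each full move determined by $i$, that coordinate travels at least $r_i/8$. This travel contributes at least $1/12$ to $\mathcal L$. There are thus at most $12\mathcal L$ refreshes, $12\mathcal L$ full moves, $L(12\mathcal L+T)$ switches, and $T$ final moves. ∎

**Polylogarithmic Cost for Every Model.** Let $0<\sigma\le1$. The losses are *dithered with width $\sigma$* if each breakpoint is drawn independently and uniformly from a prescribed interval of length $\sigma$. The intervals of one loss are disjoint and avoid 0, and the curvatures of the pieces are prescribed.

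For (3), dithering just draws the thresholds of each residual from a short interval. Two draws of a loss have derivatives differing by at most $L\sigma$ everywhere. By strong convexity, the root mean square difference of the resulting estimates of $z$ is at most $KL\sigma$.

**Theorem 4.2.** *Fix any model (1), and any data consistent with an error vector $\xi$ satisfying $\|\xi\|^2\le s^2M$, where $s\ge1$. Let the losses have curvatures in $[1/K,1]$ and be dithered with width $\sigma$. For $\delta\in(0,1)$, put $\varepsilon=\delta\sigma^2/(2000\,sL^2K^4M^4)$.*

*Then Algorithm 1 reports failure with probability at most $\delta$. Otherwise it returns every $\hat x_{k|k}$ exactly, before reading $y_{k+1}$. The expected total number of operations is at most*

$$
N\cdot\frac{s}{\sigma}\,(dL)^{O(1)}\,(Kn\log M)^{O(n)}\,\log\frac{2s}{\sigma\delta}.
$$

*Proof.* **Distance to breakpoints.** Fix $t$, $p$, $h>0$, and a set $I$ of one or two coordinates. We claim that, conditionally on the losses outside $I$,

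$$
\Pr\big[z_i^t(p)\text{ is within }h\text{ of a breakpoint for all }i\in I\big]\le(\gamma h)^{|I|}, \tag{6}
$$

with $\gamma=6KL/\sigma$.

Choose one breakpoint $b_i$ for each $i\in I$. Replace $\rho_i$ by the quadratic that agrees with it on the piece adjacent to $b_i$ on the side of 0. This quadratic depends only on breakpoints strictly between $0$ and $b_i$. So the minimizer $z'$ of the modified objective on $Z_t(p)$ is independent of $(b_i)_{i\in I}$.

The old and new derivatives differ by a 1-Lipschitz function vanishing at $b_i$. Suppose $|z_i^t(p)-b_i|\le h$ for $i\in I$. Then the modified gradient at $z^t(p)$, projected on $V_t$, has norm at most $2h$. Strong convexity gives $\|z'-z^t(p)\|\le2Kh$, so $|z_i'-b_i|\le3Kh$ for $i\in I$. This event has probability at most $(6Kh/\sigma)^{|I|}$. Summing over the choices of breakpoints proves (6).

For a single coordinate it follows, under the same conditioning, that

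$$
\mathbb E\,\frac1{\mathrm{gap}_i(z_i^t(p))}\le1+\int_1^{1/\varepsilon}\frac\gamma\zeta\,d\zeta=1+\gamma\ln\frac1\varepsilon. \tag{7}
$$

**Expected cost.** The range of integration in $\mathcal L$ depends on $\rho_i$. To remove this dependence, let $\nu_t^{(i)}$ be the innovation obtained when $\rho_i$ is redrawn independently. It is independent of $\rho_i$ and has the same law as $\nu_t$. Strong convexity gives $|\nu_t-\nu_t^{(i)}|\le KL\sigma\le KL$.

Enlarge the range to $|p|\le|\nu_t^{(i)}|+KL$. Theorem 3.1, (7) and (5) then give

$$
\mathbb E\mathcal L\le2\Big(1+\gamma\ln\frac1\varepsilon\Big)\sum_{i,t}B_{it}\big(\mathbb E|\nu_t|+KL\big)
\le4\Big(1+\gamma\ln\frac1\varepsilon\Big)KLs\,\Theta M .
$$

Lemma 4.1 yields the operation count.

**Failure.** By (5), all values of $p$ that occur satisfy $|p|\le s\sqrt{KM}$. Cover this range by a grid of spacing $\varepsilon/K$, with at most $3sK^{3/2}M^{1/2}/\varepsilon$ points. Since $\|\dot z\|\le2K$, failure implies that two coordinates are within $4\varepsilon$ of breakpoints at some grid point. By (6) and a union bound, its probability is at most

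$$
M\cdot\frac{3sK^{3/2}M^{1/2}}{\varepsilon}\cdot M^2(4\gamma\varepsilon)^2\le\delta.\qquad∎
$$

## 5. Huber Filtering for Navigation Models

We now take the quadratic loss for process errors and the Huber loss $\rho_{\kappa,0}$ for measurement errors, with no dithering. Process covariances may be singular. Measurement covariances are invertible, and we rescale so that $R_k=I$. Steps may have fewer than $m$ measurements.

The process errors determine the errors of all measurements imposed so far, and the remaining measurement errors are estimated as zero. This gives the uniqueness and positive definiteness required in Section 4.

**Polynomial Growth.** For a sequence of process errors $u$, let $o_k=H_kx_k$ be the noise-free outputs of (1) started from $x_0=0$. We assume there are an integer $\tau\ge1$ and a constant $c\ge1$ such that, for all $u$ and $0\le j<k$,

$$
\|o_k\|\le c\,(k-j)^{c}\Big(\sum_{j-\tau<l\le j}\|o_l\|+\sum_{j-\tau<l\le k}\|u_l\|\Big). \tag{8}
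$$

Terms with $l\le0$ are omitted. Two classes of models satisfy (8).

- *Constant $G,H$, bounded $Q_k$, and spectral radius of $G$ at most 1.* By Cayley–Hamilton, the outputs obey a recursion of order $n$ driven by the last $n$ inputs. Its fundamental solutions grow at most like $k^{n-1}$, so (8) holds with $\tau=n$. Observability is not needed. The DC motor of [13] is an example.
- *Uniformly observable models with bounded matrices and polynomially bounded transition products.* Here $\tau$ consecutive outputs and inputs bound the state. An example is the kinematic model of [13] with accelerometer biases, arbitrary attitude, and position fixes at bounded intervals.

**Theorem 5.1.** *Assume (8). Let the true errors $\xi_i$ be independent centered Gaussians with unknown standard deviations in $[1/s,s]$, where $s\ge2$. There are constants $C_1,C_2$, depending only on $n,m,\kappa,\tau,c$, with the following property.*

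*For $\delta\in(0,1)$ and $\varepsilon=(\delta/(sN))^{C_1}$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which Algorithm 1 returns every Huber estimate $\hat x_{k|k}$ exactly, and*

$$
\mathbb E\big[\text{operations}\cdot\mathbf 1_{\mathcal E}\big]\le N\,\big(s\log(N/\delta)\big)^{C_2}.
$$

The high-variance errors may be placed arbitrarily. By conditioning on their positions, the theorem covers contaminated Gaussian noise.

Outliers have zero curvature, so admissibility is no longer automatic. The next lemma supplies it. Call a quantity *moderate* if it is bounded by a power of $s\log(N/\delta)$ whose exponent depends only on $n,m,\kappa,\tau,c$.

**Lemma 5.2.** *There are moderate numbers $\bar\nu,K$ and an event $\mathcal G$ of probability at least $1-\delta/2$ on which the following hold for every $t$.*

1. *$|\nu_t|\le\bar\nu$.*
2. *Suppose $|p|\le\bar\nu$ and $\|z-z^t(p)\|\le\kappa/2$. The curvature matrix of any pieces containing $z$ is $K$-admissible for $t$. It remains so when any two entries belonging to measurements $1,\dots,t$ are set to zero.*

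See Appendix B for the proof.

*Proof of Theorem 5.1.* Fix $t$ and $|p|\le\bar\nu$. Let $I$ be a set of one or two imposed measurement coordinates, and choose $b_i\in\{-\kappa,\kappa\}$ for $i\in I$. Replace $\rho_i$ by the linear function $\zeta\mapsto b_i\zeta$, and let $z'$ be the unique modified minimizer on
$$Z_t(p)=\xi-pa_t+V_t.$$
In the variable $z-\xi$, the coordinates $\xi_i$ with $i\in I$ enter only through an additive constant. Hence $z'-\xi$ is independent of them.

Suppose $\mathcal G$ holds and $|z^t_i(p)-b_i|\le h<\kappa/(4K)$ for $i\in I$. The modified gradient at $z^t(p)$ has projection on $V_t$ of norm at most $2h$. By Lemma 5.2, the modified objective is $1/K$-strongly convex along $V_t$ within distance $\kappa/2$ of that point. It is convex everywhere, so $\|z'-z^t(p)\|\le2Kh$.

Each $\xi_i$, $i\in I$, thus lies in an interval of length $6Kh$ determined by the errors outside $I$. Its density is at most $s$. So (6) holds, without conditioning, for the event intersected with $\mathcal G$ and with a moderate $\gamma$. Taking $\gamma\ge4K/\kappa$ makes the bound trivial for larger $h$. Process coordinates have no breakpoints, and measurement coordinates not yet imposed are at distance $\kappa$ from them.

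As in (7), Theorem 3.1 now gives
$$\mathbb E[\mathcal L\mathbf 1_{\mathcal G}]\le2\bar\nu\big(1+\gamma\ln(1/\varepsilon)\big)\Theta M,$$
and $\Theta$ is moderate. The grid argument of Theorem 4.2, applied on $|p|\le\bar\nu$, bounds the probability of failure within $\mathcal G$ by $M^3\varepsilon$ times a moderate factor. This is at most $\delta/2$ for large $C_1$. Let $\mathcal E$ be the part of $\mathcal G$ without failure, and apply Lemma 4.1. ∎

## 6. Worst-Case Inputs

The strong exponential time hypothesis (SETH) asserts that no $c>0$ allows $k$-SAT on $v$ variables to be solved in time $O(2^{(1-c)v})$ for every $k$.

**Theorem 6.1.** *Take $n=7$, $m=2$, the quadratic process loss, and the measurement loss $\rho_{1,w}$ with $w=0$ or $w=1/2$. Consider rational inputs with $(\log N)^{O(1)}$ bits per entry, consistent with errors bounded by 2. Under SETH, there is no $c>0$ for which an algorithm computes all $\hat x_{k|k}$ to within $1/4$ in each coordinate in time $O(N^{2-c})$. This holds even if all data are given in advance.*

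See Appendix C for the proof. Time here refers to the usual discrete model. In the arithmetic model, the same reduction turns such a filter into a subquadratic algorithm for the orthogonal vectors problem. For $w=1/2$, the hard instances satisfy every hypothesis of Theorem 4.2 except dithering.

## 7. Discussion

Exact robust filtering does not require a model that forgets. The past communicates with the future through $n$ numbers, and this alone limits the total revision of old residuals under smooth strongly convex losses. A little randomness in the thresholds turns that limit into a fast algorithm. For the Huber filter, the noise in the data plays the same role.

The results have several limits. The bounds are amortized and exponential in $n$, the algorithm stores the whole record, and rounding errors are not analyzed. Nonsmooth losses, inequality constraints, and a pure Huber loss on the process errors are not covered. We do not know whether the dependence on $n$ in Theorem 4.2 can be made polynomial.

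## Appendix

### A. Proof of Theorem 3.1

We prove a general statement about matrices whose indices are grouped into $N$ consecutive steps. A set of steps used as a subscript selects all indices of those steps. The letter $C$ denotes absolute constants.

**Proposition A.1.** *Let each step have at most $2d$ indices. Let $\mathcal A$ be symmetric, with $\|\mathcal A\|\le1$ and $\operatorname{rank}\mathcal A_{>k,\le k}\le n$ for all $k$. For $K\ge1$, let $\mathcal F$ be the set of invertible matrices*
$$F=\Delta+\mathcal AD$$
*with $\|F^{-1}\|\le K$, where $\Delta,D$ are diagonal of norm at most 1. Then the matrix with entries $\sup_{F\in\mathcal F}|(F^{-1})_{ij}|$ has spectral norm at most $d(CK^4n\log(nN))^{n+2}$.*

**Reduction to Proposition A.1.** Let $A$ have rows $a_t^T$. Assign every error coordinate and every measurement to its time step, and put

$$
\mathcal A=\begin{pmatrix}0&A^T\\A&0\end{pmatrix}.
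$$

Then $\|\mathcal A\|\le1$. Each $a_t$ is supported on steps up to its own, so the rank condition reduces to $\operatorname{rank}A_{>k,\le k}\le n$.

To check this, let $z$ be supported on steps $\le k$. Subtract its projection onto the $a_t$ of those steps, obtaining $v$. Then $v$ is supported on steps $\le k$, produces zero measurements up to time $k$ from the zero initial state, and has the same inner products as $z$ with all later $a_t$. If $v$ also produces $x_k=0$, it produces zero measurements forever, and these inner products vanish. The requirement $x_k=0$ consists of $n$ linear conditions on $z$, which proves the rank bound.

Now let $W$ be $K$-admissible for $t$, and let $E$ be the coordinate projection onto measurements $1,\dots,t$. Take $\Delta=\operatorname{diag}(W,I-E)$ and $D=\operatorname{diag}(I,-E)$. The equation $F(g,h)=(f_1,f_2)$ reads

$$
Wg-A^TEh=f_1,\qquad Ag+(I-E)h=f_2 .
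$$

Put $\phi=\|f_1\|+\|f_2\|$. The second equation gives $g=A^TEf_2+v$ with $v\in V_t$. Testing the first against $v$ gives $\|v\|\le K\phi$. Hence $\|g\|\le2K\phi$ and $\|h\|\le2\|g\|+\phi\le5K\phi$. So $F$ is invertible and $\|F^{-1}\|\le10K$.

For $(f_1,f_2)=(0,e_t)$, the vector $g$ satisfies (4). Thus $g_i(t,W)$ is an entry of $F^{-1}$, and Proposition A.1 with $10K$ in place of $K$ proves the theorem.

We prove the proposition in three steps. Given a partition of time into intervals, called *cells*, write $\mathcal A=\mathcal A^{\rm near}+\mathcal A^{\rm far}$. The near part keeps the blocks between equal or adjacent cells.

**Step 1: only $n+1$ time scales are needed.** We construct successively coarser partitions $\mathcal P_0,\dots,\mathcal P_{n+1}$. The first consists of single steps, and the last has one cell. For each $l\le n$, the far part with respect to $\mathcal P_l$ will satisfy

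$$
\|\mathcal A^{\rm far}_{\Gamma,\,\cdot}\|_F^2\le\Lambda:=Cn\log(nN)\qquad\text{for every }\Gamma\in\mathcal P_{l+1}. \tag{9}
$$

Let $U_k$ be the column space of $\mathcal A_{>k,\le k}$, so $\dim U_k\le n$. For an interval $J=(k,k']$, deleting the coordinates in $J$ defines a map $\mathcal R_J:U_k\to U_{k'}$. These maps compose along adjacent intervals, and

$$
\|\mathcal R_Ju\|^2=\|u\|^2-\|u_J\|^2. \tag{10}
$$

Put $\vartheta=1/(n^2N)$. Write $\mathrm{sv}_r$ for the $r$th largest singular value, taken to be zero beyond the rank. We maintain the invariant

$$
\mathrm{sv}_{n-l+1}(\mathcal R_J)\le l\vartheta|J|\qquad\text{for all cells }J\in\mathcal P_l\text{ except possibly the last}. \tag{11}
$$

It holds for $l=0$. Suppose $\mathcal P_l$ is given, and put $r=n-l$.

For each cell $J$ other than the last, let $\tilde{\mathcal R}_J$ be the truncation of $\mathcal R_J$ to its $r$ largest singular values, and let $Y_J$ be its range. For the next cell $J^+$, define $\mu(J^+)$ as the squared Frobenius norm of the map $u\mapsto u_{J^+}$ on $Y_J$. Then $\mu(J^+)\le r$. Give the first cell $\mu=0$.

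Scan the cells from left to right, closing a group $J_1,\dots,J_q$ as soon as

$$
\mu(J_2)+\dots+\mu(J_q)\ge2n\ln(1/\vartheta).
$$

The groups, including a possibly unfinished last one, form $\mathcal P_{l+1}$. In each group the sum of all $\mu$ is at most $2n\ln(1/\vartheta)+2n$. When $l=n$, every $\mu$ is zero and there is a single group.

*Proof of (11) at level $l+1$, for $r\ge1$.* Let $\Gamma=J_1\cup\dots\cup J_q$ be a group other than the last, and put $P=\tilde{\mathcal R}_{J_q}\cdots\tilde{\mathcal R}_{J_1}$. All factors are contractions, so $\|\mathcal R_\Gamma-P\|\le l\vartheta|\Gamma|$.

If some factor has rank below $r$, then $\mathrm{sv}_r(P)=0$. Otherwise, for $j\ge2$, consider the map $\tilde{\mathcal R}_{J_j}:Y_{J_{j-1}}\to Y_{J_j}$ between $r$-dimensional spaces. By (10), its squared singular values sum to at most $r-\mu(J_j)$. Since $\zeta\le e^{\zeta-1}$, their product is at most $e^{-\mu(J_j)}$. Multiplying determinants gives
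$$\mathrm{sv}_r(P)^{2r}\le\vartheta^{2n}.$$
In both cases $\mathrm{sv}_r(P)\le\vartheta$, so $\mathrm{sv}_r(\mathcal R_\Gamma)\le(l+1)\vartheta|\Gamma|$.

*Proof of (9).* Let $J=(k,k']$. The far entries in rows $J^+$ to the left of the diagonal form $\mathcal A_{J^+,\le k}$. This matrix is the restriction to $J^+$ of $\mathcal R_J\mathcal A_{>k,\le k}$. By (11), its Frobenius norm is at most

$$
\sqrt{\mu(J^+)}+\sqrt n\,l\vartheta|J|\le\sqrt{\mu(J^+)}+|J|/N .
$$

So the far entries in rows $\Gamma$ to the left of the diagonal have squared sum at most $4n\ln(1/\vartheta)+4n+2$. By symmetry, the same bound holds for those to the right of the diagonal within $\Gamma$. Those to the right of $\Gamma$ lie in a matrix of rank at most $n$ and norm at most 1, and contribute at most $n$. This proves (9).

**Step 2: a maximal inequality.** For a vector $f$, define $f_i^*=\sup_{F\in\mathcal F}|(F^{-1}f)_i|$. We show that

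$$
\|f^*\|^2\le \Xi\,\|f\|^2,\qquad \Xi=4dK^2(CK^4\Lambda)^{n+1}. \tag{12}
$$

Put $X_J=\sup_{F}\|(F^{-1}f)_J\|$ and
$$\Sigma_l=\|f\|^2+\sum_{J\in\mathcal P_l}X_J^2.$$
Then $\Sigma_{n+1}\le2K^2\|f\|^2$ and $\|f^*\|^2\le2d\,\Sigma_0$. It suffices to prove $\Sigma_l\le CK^4\Lambda\,\Sigma_{l+1}$.

Number the cells of $\mathcal P_l$ as $J_1,J_2,\dots$, and let $\Gamma(j)\in\mathcal P_{l+1}$ contain $J_j$. Put $\chi_j=\|\mathcal A^{\rm far}_{J_j,\cdot}\|_F$. By (9),

$$
\sum_j\chi_j^2X_{\Gamma(j)}^2\le\Lambda\Sigma_{l+1}. \tag{13}
$$

Let $F\in\mathcal F$, $x=F^{-1}f$ and $y=Dx$, so $|y_i|\le|x_i|$. We first find numbers $\beta_j$, independent of $F$, such that

$$
\|(\mathcal A^{\rm far}y)_{J_j}\|\le\beta_j,\qquad\sum_j\beta_j^2\le C\Lambda\Sigma_{l+1}. \tag{14}
$$

For each group $\Gamma$,

$$
(\mathcal A^{\rm far}y)_\Gamma=\mathcal A^{\rm far}_{\Gamma,\Gamma}y_\Gamma+\mathcal A_{\Gamma,\Gamma^c}y_{\Gamma^c}-\mathcal A^{\rm near}_{\Gamma,\Gamma^c}y_{\Gamma^c}.
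$$

We bound the three terms on a cell $J_j\subset\Gamma$.

- The first has norm at most $\chi_jX_\Gamma$.
- The second equals $f_\Gamma-(\Delta x)_\Gamma-\mathcal A_{\Gamma,\Gamma}y_\Gamma$, so its norm on $\Gamma$ is at most $\|f_\Gamma\|+2X_\Gamma$. It lies in the column space of $\mathcal A_{\Gamma,\Gamma^c}$, a fixed space of dimension at most $2n$. Let $\theta_j$ be the Frobenius norm of rows $J_j$ of an orthonormal basis of that space. On $J_j$ the term has norm at most $\theta_j(\|f_\Gamma\|+2X_\Gamma)$, and $\sum_{J_j\subset\Gamma}\theta_j^2\le2n$.
- The third vanishes except on the first and last cells of $\Gamma$. There its norm is at most $X_{\Gamma^-}+X_{\Gamma^+}$, where $\Gamma^\pm$ are the neighboring groups, when they exist.

Let $\beta_j$ be the sum of these bounds. Squaring and summing gives (14).

Now fix $j$ and put $\alpha=1/(8K)$. Let $\Omega$ be the diagonal matrix equal to $e^{-\alpha|j'-j|}$ on $J_{j'}$. Diagonal matrices commute, so

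$$
F\Omega x=\Omega f+(\mathcal A\Omega-\Omega\mathcal A)y .
$$

The matrix $\mathcal A^{\rm near}-\Omega\mathcal A^{\rm near}\Omega^{-1}$ is supported on two block diagonals, and its blocks have norm at most $e^\alpha-1\le2\alpha$. The near part of the last term therefore has norm at most $4\alpha\|\Omega y\|\le\|\Omega x\|/(2K)$. Apply $\|F^{-1}\|\le K$ and absorb this part on the left:

$$
\begin{aligned}
\|x_{J_j}\|\le\|\Omega x\|&\le2K\big(\|\Omega f\|+\|\Omega\mathcal A^{\rm far}y\|+\|\mathcal A^{\rm far}\Omega y\|\big)\\
&\le2K\sum_{j'}e^{-\alpha|j-j'|}\big(\|f_{J_{j'}}\|+\beta_{j'}+\chi_{j'}X_{\Gamma(j')}\big).
\end{aligned}
$$

The last line uses the symmetry of $\mathcal A^{\rm far}$. It does not depend on $F$, so it bounds $X_{J_j}$. Since $\sum_{j\in\mathbb Z}e^{-\alpha|j|}\le17K$, Young's convolution inequality with (13) and (14) gives $\Sigma_l\le CK^4\Lambda\Sigma_{l+1}$. This proves (12).

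**Step 3: the envelope.** Let $\Pi$ be the coordinate projection onto steps $\le k$. The matrix $\mathcal A\Pi-\Pi\mathcal A$ has rank at most $2n$ and norm at most 1. Write it as $\sum_{r=1}^{2n}\varphi_r\psi_r^T$ with $\|\varphi_r\|,\|\psi_r\|\le1$.

For $F\in\mathcal F$ we have $DF=F^TD$, so $DF^{-1}$ is symmetric. Hence

$$
\Pi F^{-1}-F^{-1}\Pi=F^{-1}(\mathcal A\Pi-\Pi\mathcal A)DF^{-1}=\sum_r(F^{-1}\varphi_r)(DF^{-1}\psi_r)^T .
$$

If $i$ and $j$ lie on opposite sides of the cut, the $(i,j)$ entry on the left is $\pm(F^{-1})_{ij}$. All such entries are therefore dominated in absolute value by the matrix $\sum_r\varphi_r^*(\psi_r^*)^T$. This matrix does not depend on $F$, and has norm at most $2n\Xi$ by (12).

Bisect the time axis recursively. Each pair of distinct steps is split in exactly one interval of the recursion. Intervals at the same depth are disjoint, so each depth contributes norm at most $2n\Xi$. Pairs within a single step contribute at most $2dK$. The total is at most $2n\Xi\lceil\log_2N\rceil+2dK$, which proves Proposition A.1. ∎

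### B. Proof of Lemma 5.2

Let $\mathsf g$ be a standard Gaussian vector in $\mathbb R^M$. We use two published results.

- **Waist inequality for odd maps** ([1, Theorem 4.2], following [11]). If $f:\mathbb R^M\to\mathbb R^j$ is continuous and odd, and $j\le M$, then for all $\zeta>0$,
$$\Pr[\operatorname{dist}(\mathsf g,f^{-1}(0))\le\zeta]\ge\Pr[\|(\mathsf g_1,\dots,\mathsf g_j)\|\le\zeta].$$
- **Gaussian concentration** [6, Theorem 5.6]. If $f$ is real-valued and $a$-Lipschitz, each tail of $f(\mathsf g)-\mathbb Ef(\mathsf g)$ beyond $\zeta$ has probability at most $e^{-\zeta^2/(2a^2)}$.

**The gradient map.** Regard $z^t$, the minimizer on $\xi+V_t$, as a function of $\xi$, and put $\lambda^t(\xi)=\nabla\rho(z^t)$. This map is odd, because the losses are even. For two inputs $\xi,\tilde\xi$, the difference $\lambda-\tilde\lambda$ is orthogonal to $V_t$. The curvatures lie in $[0,1]$, so

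$$
\|\lambda-\tilde\lambda\|^2\le\langle\lambda-\tilde\lambda,z-\tilde z\rangle=\langle\lambda-\tilde\lambda,\xi-\tilde\xi\rangle .
$$

Thus $\lambda^t$ is 1-Lipschitz in $\xi$, and $s$-Lipschitz in the standardized errors $\mathsf g$. Also $\nabla\rho(z^t(p))=\lambda^t(\xi-pa_t)$, which gives

$$
\|\nabla\rho(z^t(p))-\lambda^t(\xi)\|\le|p|. \tag{15}
$$

**Quiet blocks.** Divide time into consecutive blocks of $\tau$ steps. For a block $b$, let $\lambda_b^t$ collect its measurement coordinates. Call $b$ *quiet for $t$* if $\|\lambda_b^t\|<\kappa/2$.

By the waist inequality, $\Pr[\|\lambda_b^t\|\le\kappa/4]\ge\pi_0$, where $\pi_0$ is the standard Gaussian measure of the centered ball of radius $\kappa/(4s)$ in $\mathbb R^{\tau m}$. The number $1/\pi_0$ is moderate.

Over $h$ consecutive blocks, the sum of $(\kappa/2-\|\lambda_b^t\|)_+$ has mean at least $h\pi_0\kappa/4$ and is $s\sqrt h$-Lipschitz in $\mathsf g$. It vanishes if no block is quiet. This has probability at most
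$$\exp\big(-h\pi_0^2\kappa^2/(32s^2)\big).$$

Each $\lambda_i^t$ has mean zero by oddness. Concentration and a union bound therefore give moderate $h,\omega$ such that, with probability at least $1-\delta/2$:

- for every $t$, any $h$ consecutive blocks include one that is quiet for $t$;
- $|\xi_i|\le\omega$ and $|\lambda_i^t|\le\omega$ for all $i,t$.

This is the event $\mathcal G$.

**Proof of 1.** Let measurement $t$ belong to step $k$, and put $v=z^{t-1}-\xi\in V_{t-1}$. Let $u$ be the process part of $v$, with outputs $o_l$. For $l<k$, the measurement part of $v$ at step $l$ equals $-o_l$.

On process coordinates, and on blocks that are quiet for $t-1$, we have $z_i^{t-1}=\lambda_i^{t-1}$. Hence $|v_i|\le2\omega$ there. Apply (8) with $j$ the end of the last quiet block completed before step $k$, or $j=0$ if there is none. Since $k-j\le(h+1)\tau$, the output $o_k$ is moderate.

Let $\tilde a$ be the coefficient vector of measurement $t$ before Gram–Schmidt, and let $i$ be its own error coordinate. Since $z_i^{t-1}=0$, we get $|\langle\tilde a,v\rangle|\le\|o_k\|+\omega$. Coordinate $i$ has coefficient 1 in $\tilde a$ and occurs in no earlier measurement. The Gram–Schmidt normalizer is therefore at least 1, and
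$$|\nu_t|=|\langle a_t,v\rangle|\le|\langle\tilde a,v\rangle|.$$
This gives a moderate bound $\bar\nu$.

**Proof of 2.** By (15), $\|\nabla\rho(z)-\lambda^t\|\le\bar\nu+\kappa/2$. So at most $(2\bar\nu/\kappa+1)^2$ blocks that are quiet for $t$ contain a measurement coordinate with $|z_i|\ge\kappa$. Discard them, together with the blocks of the two zeroed entries. Every sufficiently long stretch of time, of moderate length, still contains a quiet block.

The matrix $W$ equals 1 on the remaining quiet blocks and on all process coordinates. It also equals 1 on measurements not yet imposed, because $|z_i|\le\kappa/2$ there.

Let $v\in V_t$. Its imposed measurement coordinates are the negatives of the corresponding outputs of its process part. For each step $k$ up to that of measurement $t$, apply (8) from the last remaining quiet block completed before $k$, or from $j=0$. By Cauchy–Schwarz, $\|o_k\|^2$ is at most a moderate multiple of a sum of terms $v_i^2$, each with $W_{ii}=1$ and within a moderate number of steps of $k$. Summing over $k$ uses each term a moderate number of times. Hence $\|v\|^2\le Kv^TWv$ with $K$ moderate. ∎

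### C. Proof of Theorem 6.1

Under SETH, no $c>0$ admits an $O(P^{2-c})$ algorithm for the following problem [21]. Given $\alpha^1,\dots,\alpha^P$ and $\beta^1,\dots,\beta^P$ in $\{0,1\}^D$, with $D=\lceil\log_2^2P\rceil$, decide whether some $\alpha^i$ is orthogonal to some $\beta^j$. We encode the $\alpha^i$ in the model and the $\beta^j$ in the last $P$ measurements.

**A circuit.** Put $\theta_j=\sum_l\beta^j_l3^{-l}$. For each $\alpha^i$, start from $r=\theta$ and $a=0$, and for $l=1,\dots,D$ perform

$$
b\leftarrow(6r-1)_+-(6r-2)_+,\qquad r\leftarrow3r-b,\qquad a\leftarrow a+\alpha^i_lb .
$$

Then add $(1-a)_+$ to a counter. If $\theta=\theta_j$, the successive values of $b$ are the bits of $\beta^j$. The counter ends at the number of $\alpha^i$ orthogonal to $\beta^j$.

Each $\alpha^i$ uses a chain of $2D+1$ *gates* $\ell\mapsto\ell_+$. The seven state coordinates hold the constant 1, the values $\theta,r,a,b$, the counter, and a gate variable $v$. Linear register updates are performed by $G_k$ without noise.

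**A gate.** Each gate takes one time step. Its input $\ell$ is a linear function of the registers. At position $l$ of its chain it has scale $e=\epsilon^{l+1}$, where $\epsilon$ is chosen below. Set $v=(u-1)/e$ for a fresh process error $u$, and impose two measurements whose errors are

$$
1+e(\ell-v)\qquad\text{and}\qquad\tfrac12-2e\ell .
$$

When $e\ell$ and $ev$ are small, the linear terms of the three losses cancel. Their sum is a constant plus

$$
e^2\big[\tfrac12v^2+f(\ell-v)+2\ell^2\big],\qquad f(\zeta)=\tfrac12\zeta^2-\tfrac{1-w}2\zeta_+^2. \tag{16}
$$

For fixed $\ell$, the minimizer $v(\ell)$ solves $v=f'(\ell-v)$. It is 1-Lipschitz and satisfies
$$\ell_+=\tfrac{1+w}{1-w}\big(\ell-2v(\ell)\big).$$
The next register update uses the linear expression $\frac{1+w}{1-w}(\ell-2v)$ as the output of the gate.

**Queries.** In the first step set $\theta=u/\epsilon$, and keep $\theta$ constant afterward. After all chains and the final counter update, freeze the state and take $P$ further measurements with errors

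$$
\epsilon(Y_j-\theta),\qquad Y_j=(j+1)\theta_j-j\theta_{j-1},\qquad\theta_0=0 .
$$

After $j$ queries, as long as their errors are in the quadratic zone, these terms and the process loss for $\theta$ sum to a constant plus $\frac12\epsilon^2(j+1)(\theta-\theta_j)^2$.

**Error analysis.** Add this expression to all the expressions (16), and consider the minimizer of the resulting strongly convex function. Let $Z$ be the maximum of $1$, $|\theta|$ and all $|v|$ at that point.

Every gate input is a linear combination of $1$, $\theta$ and earlier gate variables of the same chain, with coefficients of size $2^{O(D)}$. Later gates of a chain have weight smaller by a factor of at least $\epsilon^2$. Since $P\le2^D$, stationarity gives

$$
|\theta-\theta_j|\le2^{O(D)}\epsilon^2Z,\qquad|v-f'(\ell-v)|\le2^{O(D)}\epsilon^2Z\quad\text{at every gate}.
$$

The function $v\mapsto v-f'(\ell-v)$ has slope at least 1, so the second bound also holds for $|v-v(\ell)|$. By induction along each chain, all gate variables, gate inputs and the counter are within $2^{O(D^2)}\epsilon^2Z$ of their values in the exact circuit.

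The exact gate inputs and variables are $O(D)$. Take $\epsilon=2^{-CD^2}$ with a sufficiently large integer $C$. Then $Z=O(D)$, and the counter is within $1/10$ of its exact integer value.

At this point all errors are bounded by 2 and lie inside the regions where the local expressions are valid. The point is therefore stationary for the true convex objective (2), and is its unique minimizer. Reading the counter in $\hat x_{k|k}$ to within $1/4$ after each query decides the orthogonal vectors instance. Finally, $N=O(PD)$ and every input entry has $O(D^3)$ bits, so time $O(N^{2-c})$ would contradict SETH. ∎
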